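# A Short Proof of the Regret Bound for Fourier Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Lu, Hoi, Wang, Zhao and Liu (2016), the high-probability regret bound for Fourier Online Gradient Descent (FOGD). Their proof imports the uniform convergence theorem for random Fourier features. Ours uses only a weighted average of kernel errors, which Jensen's inequality reduces to the error at a single point. It needs no net, no union bound and no estimate of a random Lipschitz constant. The resulting failure probability is free of the dimension and is at most the original one for every choice of the parameters. The same estimate also covers data chosen after the features are drawn, and multi-class classification.

**Keywords:** online learning, random Fourier features, regret bounds

## 1. Introduction

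An online kernel learner must store a growing set of support vectors, so its predictions become more expensive over time. The FOGD algorithm of Lu et al. (2016) avoids this growth. It draws $D$ random frequencies once, maps each instance to the corresponding Fourier features, and runs linear online gradient descent. Their Theorem 1 bounds its regret against a kernel classifier, except with probability

$$\delta_0=2^8\Big(\frac{\sigma_pR}{\epsilon}\Big)^2\exp\Big(-\frac{D\epsilon^2}{4(d+2)}\Big). \tag{1}$$

Here $d$ is the dimension of the data, $R$ is their diameter, $\sigma_p^2$ is the second moment of a frequency, and $\epsilon$ is an accuracy parameter.

The gradient descent part of that proof is routine. The difficulty lies in a cited result, Claim 1 of Rahimi and Recht (2007), which controls the kernel error at every point of a ball. A replacement must reproduce two features of (1): it does not grow with the number of rounds $T$, and it vanishes quadratically with $\sigma_pR$.

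We obtain both features from the convex function $\cosh(\lambda s)-1$. Convexity lets us pass from an average of errors to one error, so $T$ never appears. Subtracting $1$ brings the variance of that error out as a factor, and this variance is at most $\sigma_p^2R^2$.

Section 2 discusses earlier work, and Section 3 recalls the algorithm and the original statement. The complete proof is that of Theorem 1 in Section 4. The remainder of Section 4 extends it to adaptive data, Section 5 extends it to several classes, and Section 6 concludes.

## 2. Related Work

This paper draws on two areas: *error bounds for random features* and *exponential moment methods*. In the first area, three approaches are relevant to FOGD.

- *Uniform error.* Rahimi and Recht (2007) cover a ball by a net, apply Hoeffding's inequality and a union bound, estimate the Lipschitz constant of the error, and tune the radius of the net. Sutherland and Schneider (2015, Proposition 1) lower the constant $2^8$ to $66$, assuming $\epsilon\le\sigma_pR$ to reach the form (1). Sriperumbudur and Szabó (2015) correct technical points in the net argument and obtain optimal rates by chaining. The later analysis of FOGD by Li and Liao (2023, Appendix B) also relies on the claim of Rahimi and Recht.

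- *Error on the sample.* Hoeffding's inequality and a union bound over the rounds give a quick regret bound. Its failure probability grows with $T$, so it does not imply (1).

- *Average error.* The closest work to ours is Lemma 1 of Rahimi and Recht (2008), which bounds an $L^2$ error using McDiarmid's inequality; see also Sutherland and Schneider (2015, Section 2.3). The insight that a Lipschitz loss needs only an average error, and that this removes the dimension, belongs to that line of work. Its tail bounds do not vanish with $\sigma_pR$, so they do not imply (1) for all parameters.

Table 1 compares these approaches with ours.

| Approach | Main tools | Failure probability | Implies (1) |
|---|---|---|---|
| Uniform error | net, Hoeffding, union bound, Lipschitz estimate | $66(\sigma_pR/\epsilon)^2e^{-D\epsilon^2/(4(d+2))}$ | if $\epsilon\le\sigma_pR$ |
| Error on the sample | Hoeffding, union bound | $2Te^{-D\epsilon^2/2}$ | not for large $T$ |
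| Average error | McDiarmid | $e^{-(\epsilon\sqrt D-1)_+^2/2}$ | not for small $\sigma_pR$ |
| This paper | Jensen, Markov | $\min(1,\sigma_p^2R^2)/\sinh(D\epsilon^2/4)$ | always |

Table 1: Ways of controlling the approximation term in the regret of FOGD.

From the second area we borrow known devices. Removing low-order terms from the exponential before applying Markov's inequality is how Hsu et al. (2012) and Minsker (2017) obtain intrinsic-dimension prefactors for random matrices. Tropp (2015, Chapter 7) combines this with a chord bound, as we do. The hyperbolic cosine appears as a test function in Pinelis (1994), and the gradient descent calculation is that of Zinkevich (2003). Our contribution is to combine these devices into a direct proof of the whole theorem.

## 3. Online Kernel Learning for Binary Classification

This section fixes the notation and states the result to be proved.

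### 3.1 Problem Formulation

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ be an arbitrary fixed sequence whose instances lie in a ball of diameter $R>0$ in $\mathbb R^d$. The loss $\ell(s;y)$ is convex and $L$-Lipschitz in $s$. The kernel is shift-invariant, $\kappa(\mathbf x,\mathbf x')=k(\mathbf x-\mathbf x')$. As in Lu et al. (2016), its Fourier transform $p$ is a probability distribution, so

$$k(\Delta)=\mathrm E_{\mathbf u\sim p}\cos(\mathbf u^\top\Delta).$$

In particular $k(0)=1$ and $|k|\le1$. Put $\sigma_p^2=\mathrm E\|\mathbf u\|^2$. A *comparator* is a function $f^*=\sum_{i=1}^T\alpha_i^*\kappa(\cdot,\mathbf x_i)$, and we write $\|f^*\|_1=\sum_i|\alpha_i^*|$.

### 3.2 Fourier Online Gradient Descent

For independent $\mathbf u_1,\dots,\mathbf u_D\sim p$, define the features and the kernel error by

$$\mathbf z(\mathbf x)=\frac1{\sqrt D}\big(\sin(\mathbf u_j^\top\mathbf x),\cos(\mathbf u_j^\top\mathbf x)\big)_{j=1}^D,\qquad h(\Delta)=\frac1D\sum_{j=1}^D\big(\cos(\mathbf u_j^\top\Delta)-k(\Delta)\big).$$

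The addition formula for the cosine gives

$$\|\mathbf z(\mathbf x)\|=1,\qquad \mathbf z(\mathbf x)^\top\mathbf z(\mathbf x')-\kappa(\mathbf x,\mathbf x')=h(\mathbf x-\mathbf x'). \tag{2}$$

We abbreviate $\ell_t(f)=\ell(f(\mathbf x_t);y_t)$ and $\ell_t(\mathbf w)=\ell(\mathbf w^\top\mathbf z(\mathbf x_t);y_t)$.

> **Algorithm 1** FOGD (Lu et al., 2016), with step size $\eta>0$
>
> Draw $\mathbf u_1,\dots,\mathbf u_D$ and set $\mathbf w_1=0$. For $t=1,\dots,T$:
> 1. Predict with the score $\mathbf w_t^\top\mathbf z(\mathbf x_t)$ and observe $y_t$.
> 2. Take a subgradient $\mathbf g_t$ of $\ell_t$ at $\mathbf w_t$ and set $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$.

Skipping the update when a nonnegative loss vanishes, as the original pseudocode does, is the choice $\mathbf g_t=0$.

Theorem 1 of Lu et al. (2016) states that for any comparator $f^*$, with probability at least $1-\delta_0$,

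$$\sum_{t=1}^T\ell_t(\mathbf w_t)-\sum_{t=1}^T\ell_t(f^*)\le\frac{(1+\epsilon)\|f^*\|_1^2}{2\eta}+\frac\eta2L^2T+\epsilon LT\|f^*\|_1. \tag{3}$$

Their formula for $\mathbf z$ omits the factor $1/\sqrt D$, but their proof uses it, and (3) is false without it. Indeed, take the hinge loss, $T=2$, $\mathbf x_1=\mathbf x_2$, opposite labels and $f^*=0$. Unscaled features then give regret $\eta D$, while the right side of (3) is $\eta$. Omitting the factor amounts to replacing $\eta$ by $D\eta$, so our results also cover unscaled features after this substitution.

## 4. Theoretical Analysis

The following theorem contains the original one, because (4) implies (3) and the right side of (5) is at most $\delta_0$.

**Theorem 1** *In the setting of Section 3, let $\epsilon>0$ and $v=\min(1,\sigma_p^2R^2)$. For any comparator $f^*$, FOGD satisfies*

$$\sum_{t=1}^T\ell_t(\mathbf w_t)-\sum_{t=1}^T\ell_t(f^*)\le\frac{\|f^*\|_1^2}{2\eta}+\frac\eta2L^2T+\epsilon LT\|f^*\|_1 \tag{4}$$

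*with probability at least $1-\delta$, where*

$$\delta=\frac{v}{\sinh(D\epsilon^2/4)}\le\frac8D\Big(\frac{\sigma_pR}{\epsilon}\Big)^2\exp\Big(-\frac{D\epsilon^2}8\Big). \tag{5}$$

**Proof** *Step 1: gradient descent.* By (2), $\|\mathbf g_t\|\le L$. For every $\mathbf w$, convexity and the update rule give

$$\ell_t(\mathbf w_t)-\ell_t(\mathbf w)\le\mathbf g_t^\top(\mathbf w_t-\mathbf w)=\frac{\|\mathbf w_t-\mathbf w\|^2-\|\mathbf w_{t+1}-\mathbf w\|^2}{2\eta}+\frac\eta2\|\mathbf g_t\|^2.$$

The sum over $t$ telescopes, so

$$\sum_t\ell_t(\mathbf w_t)-\sum_t\ell_t(\mathbf w)\le\frac{\|\mathbf w\|^2}{2\eta}+\frac\eta2L^2T. \tag{6}$$

If $\epsilon>1$ or $\|f^*\|_1=0$, then $\mathbf w=0$ already yields (4), since $|f^*(\mathbf x_t)|\le\|f^*\|_1$. Assume from now on that $\epsilon\le1$ and $\|f^*\|_1>0$.

*Step 2: reduction to an average.* Take $\mathbf w=\sum_i\alpha_i^*\mathbf z(\mathbf x_i)$. By (2) and the Lipschitz property, $\|\mathbf w\|\le\|f^*\|_1$ and

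$$\sum_t\ell_t(\mathbf w)-\sum_t\ell_t(f^*)\le LT\|f^*\|_1\,Z,\qquad Z=\sum_{t,i}\frac{|\alpha_i^*|}{T\|f^*\|_1}\,|h(\mathbf x_t-\mathbf x_i)|.$$

Hence (4) holds whenever $Z\le\epsilon$. All we use about $Z$ is that it is a fixed convex combination of values $|h(\Delta)|$ at fixed points with $\|\Delta\|\le R$.

*Step 3: the tail of the average.* Fix such a $\Delta$ and let $\xi=\cos(\mathbf u^\top\Delta)-k(\Delta)$. Then $\mathrm E\xi=0$ and $|\xi|\le2$. Also $\mathrm E\xi^2\le1-k(\Delta)^2\le v$, because

$$1-k(\Delta)^2\le2\big(1-k(\Delta)\big)\le\mathrm E(\mathbf u^\top\Delta)^2\le\sigma_p^2R^2.$$

Put $a=D\epsilon^2/4$ and $\phi(s)=\cosh(D\epsilon s/2)-1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\mathrm Ee^{\pm\epsilon\xi/2}\le1+v\epsilon^2/4\le e^{v\epsilon^2/4}$. As $Dh(\Delta)$ is a sum of $D$ independent copies of $\xi$,

$$\mathrm E\,\phi(h(\Delta))\le e^{va}-1\le v(e^a-1)\le2v\sinh a,$$

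where the middle inequality is convexity in $v\in[0,1]$. The function $\phi$ is even and convex, so Jensen's inequality gives $\mathrm E\phi(Z)\le2v\sinh a$ as well. It is also nonnegative and increasing on $[0,\infty)$, with $\phi(\epsilon)=\cosh 2a-1=2\sinh^2a$. Markov's inequality therefore gives

$$\Pr(Z>\epsilon)\le\frac{2v\sinh a}{2\sinh^2a}=\frac{v}{\sinh(D\epsilon^2/4)}. \tag{7}$$

Finally, the inequality in (5) follows by putting $b=c=D\epsilon^2/8$ in

$$\sinh(b+c)\ge e^c\sinh b\ge be^c\qquad(b,c\ge0). \tag{8}$$

■

*Remark 1.* With the same probability, (4) holds for all comparators at once. The quantity
$$\sum_t\ell_t(f^*)+\frac{\|f^*\|_1^2}{2\eta}+\epsilon LT\|f^*\|_1$$
is a nonrandom continuous function of the coefficients. It tends to infinity with $\|f^*\|_1$, because the loss is Lipschitz. It therefore has a minimizer, and (4) for that minimizer implies (4) for every comparator.

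*Remark 2.* For $0<\gamma<1$, we have $\delta\le\gamma$ as soon as $D\ge4\epsilon^{-2}\log(3/\gamma)$. This condition involves none of $d$, $R$ and $\sigma_p$. It applies even to the Laplacian kernel, for which $\sigma_p=\infty$ and (1) is vacuous.

The original theorem is now proved. A proof by uniform convergence has one further consequence: it allows the data to depend on the frequencies. This consequence also follows from (7), without a net and without the condition $\epsilon\le\sigma_pR$. We use the classical observation that a Lipschitz function which is large at a point is large on a ball.

**Lemma 1** *For $0<\epsilon\le1$,*

$$\Pr\Big(\sup_{\|\Delta\|\le R}|h(\Delta)|>\epsilon\Big)\le100\Big(\frac{\sigma_pR}\epsilon\Big)^2\exp\Big(-\frac{D\epsilon^2}{4(d+2)}\Big).$$

**Proof** We may assume $\sigma_p<\infty$. Put $A=100(\sigma_pR/\epsilon)^2$. Let $V$ be the fraction, by volume, of the ball $\|\Delta\|\le5R/4$ on which $|h|>3\epsilon/4$. Apply (7) to each single point of this ball, with $5R/4$ and $3\epsilon/4$ in place of $R$ and $\epsilon$. Fubini's theorem and (8), with $b=D\epsilon^2/64$ and $c=D\epsilon^2/8$, give

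$$\mathrm EV\le\frac{(5\sigma_pR/4)^2}{\sinh(9D\epsilon^2/64)}\le Ae^{-D\epsilon^2/8}.$$

The function $h$ is Lipschitz with constant $\Lambda=\sigma_p+\frac1D\sum_j\|\mathbf u_j\|$, and $\mathrm E\Lambda^2\le4\sigma_p^2$ by the triangle inequality in $L^2$. Thus $U=(5\Lambda R/\epsilon)^2$ satisfies $\mathrm EU\le A$.

Suppose that $|h(\Delta_0)|>\epsilon$ for some $\|\Delta_0\|\le R$. Since $h(0)=0$, we have $\epsilon<\Lambda R$. The ball of radius $\epsilon/(4\Lambda)<R/4$ about $\Delta_0$ therefore lies inside the ball above, and $|h|>3\epsilon/4$ on it. Comparing volumes gives $V\ge U^{-d/2}$, that is, $U^{d/(d+2)}V^{2/(d+2)}\ge1$. By the inequalities of Markov and Hölder, this event has probability at most

$$(\mathrm EU)^{\frac d{d+2}}(\mathrm EV)^{\frac2{d+2}}\le A\exp\Big(-\frac{D\epsilon^2}{4(d+2)}\Big).$$

■

**Theorem 2** *Let $\epsilon>0$. With probability at least $1-\frac{100}{256}\delta_0$, inequality (4) holds simultaneously for all $T$ and $\eta$, all sequences with instances in a ball of diameter $R$, and all comparators.*

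**Proof** Steps 1 and 2 of the proof of Theorem 1 are deterministic, and they settle the case $\epsilon>1$. For $\epsilon\le1$, use $Z\le\sup_{\|\Delta\|\le R}|h(\Delta)|$ and Lemma 1. ■

*Remark.* The probability in Theorem 1 cannot be carried over to Theorem 2. Take a Gaussian kernel with $d>D$, and choose $\Delta$ orthogonal to every $\mathbf u_j$ with $k(\Delta)=1/2$. Then $\mathbf z(0)=\mathbf z(\Delta)$. On the alternating sequence $(0,+1),(\Delta,-1),\dots$, FOGD has hinge loss at least $1$ in every round, while $f^*=2\kappa(\cdot,0)-2\kappa(\cdot,\Delta)$ has loss $0$. So (4) fails for $\epsilon=1/8$, $\eta=1/2$ and $T>64$, however large $D$ is.

## 5. Online Kernel Learning for Multi-class Classification

Inequality (7) also proves the multi-class bound of Lu et al. (2016, Theorem 3).

### 5.1 Problem Settings

The instances and the kernel are as in Section 3, and there are now $m$ classes. A hypothesis $\overline f=(f^1,\dots,f^m)$ has loss

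$$\ell_t(\overline f)=\max\Big(0,\;1-f^{y_t}(\mathbf x_t)+\max_{r\ne y_t}f^r(\mathbf x_t)\Big).$$

Multi-class FOGD keeps vectors $\overline{\mathbf w}_t=(\mathbf w_t^1,\dots,\mathbf w_t^m)$, initially zero, and gives class $r$ the score $\mathbf w_t^r\cdot\mathbf z(\mathbf x_t)$. When the loss is positive, it adds $\eta\mathbf z(\mathbf x_t)$ to the vector of class $y_t$ and subtracts it from that of a highest-scoring wrong class. For a comparator with components $f_*^r=\sum_i\alpha_i^r\kappa(\cdot,\mathbf x_i)$, put $\beta_i=\max_r|\alpha_i^r|$ and $\|f_*\|_1=\sum_i\beta_i$.

### 5.2 Theoretical Analysis

**Theorem 3** *Let $\epsilon>0$ and let $\delta$ be as in (5). For any comparator $\overline{f_*}$, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\ell_t(\overline{\mathbf w}_t)-\sum_{t=1}^T\ell_t(\overline{f_*})\le\frac{m\|f_*\|_1^2}{2\eta}+\eta T+2\epsilon T\|f_*\|_1.$$

**Proof** The update is a subgradient step on $\overline{\mathbf w}_t$ with $\|\mathbf g_t\|^2\le2$, so (6) holds with $L^2=2$. The loss changes by at most twice the largest change in a score. If $\epsilon>1$ or $\|f_*\|_1=0$, comparison with $\overline{\mathbf w}=0$ therefore proves the claim.

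Otherwise take $\mathbf w^r=\sum_i\alpha_i^r\mathbf z(\mathbf x_i)$. By (2), $\|\overline{\mathbf w}\|^2\le m\|f_*\|_1^2$ and

$$\sum_t\ell_t(\overline{\mathbf w})-\sum_t\ell_t(\overline{f_*})\le2T\|f_*\|_1\sum_{t,i}\frac{\beta_i}{T\|f_*\|_1}|h(\mathbf x_t-\mathbf x_i)|.$$

By (7), the last sum exceeds $\epsilon$ with probability at most $\delta$. ■

The original bound has an extra factor $1+\epsilon$ in its first term and $\eta TD$ as its second. It follows from Theorem 3 for both scaled and unscaled features.

## 6. Conclusions

The regret theorem for FOGD follows from the usual telescoping sum and one moment estimate at a single point. This proof replaces the constant $2^8$ by $8/D$, removes the dimension from the exponent, and drops the factor $1+\epsilon$. A geometric argument is needed only when the data may depend on the random frequencies, and there a comparison of volumes suffices.
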